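# Which Error Distributions Allow Differencing in Truncated Team Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for which error distributions the scaling factor of a truncated team network can be recovered from finitely many moments. The existing estimator requires normal errors. I show that, among analytic densities, recovery is possible if and only if a single truncated outcome satisfies a moment identity that is polynomial in its fixed effect. Student's $t$ and all finite normal mixtures qualify. For every qualifying density, I construct a GMM estimator and prove global identification, outside a finite set of scaling factors that is empty in the leading examples. The logistic density does not qualify. Under logistic errors, valid confidence sets can shrink at rate $n^{-1/2}$ when the scaling factor is rational, but the optimal rate at almost every value is $n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}$.

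## 1. Introduction

In a team network, workers are nodes and projects are links. A scaling factor $\lambda$ converts the types of two workers into the expected quality of their joint project, and $2\lambda-1$ measures the collaboration premium (Bonhomme, 2021). Consider a *triplet* made of two solo outcomes $Y_1,Y_2$ and one joint outcome $Y_3$. If every link is observed, the residual $Y_3-\lambda(Y_1+Y_2)$ has mean zero under any mean-zero error distribution. If links with negative outcomes are missing, as unpublished papers are, this fails.

Xu (2025) corrects the residual by means of a recursion for truncated normal moments. That paper assumes global identification, examines other error distributions by simulation, and leaves the relaxation of normality open. Here I ask exactly which distributions permit such a correction. One might expect all smooth densities to do so, because a triplet has three continuous outcomes and only two fixed effects. One might instead expect the normal to be unique, as the logistic is in two-period binary choice. Neither guess is right.

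The paper makes three contributions. First, it gives a necessary and sufficient condition on the error density, which I call *finite order*, for finitely many moments to determine $\lambda$ (Theorem 2). Second, it turns any density of finite order into a GMM estimator of $\lambda$ and the error scale. Global identification and the rank condition are proved, uniformly over worker types and sorting patterns (Theorem 1). Third, it measures what is lost when the condition fails. For logistic errors, it finds the best rate attainable by any method at almost every $\lambda$. That rate is slower than $n^{-1/2}$ by more than any power of $\log n$ (Theorem 3).

### 1.1 Literature Review

This paper belongs to the literature on functional differencing (Bonhomme, 2012), which Bonhomme and Dano (2024) extend to networks. Bonhomme, Jochmans and Weidner (2026) describe the moments that are free of fixed effects as the orthogonal complement of the model's likelihood ratios. Whether that complement contains informative moments must still be decided model by model. Dhaene and Weidner (2023) propose approximate moments for when it does not. The closest precedent for my question is Chamberlain's (2010) characterization of the logit.

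The paper also concerns limited dependent variables. Truncated normal moment equations go back to Amemiya (1973). The distribution-free trimming of Honoré (1992) relies on the same fixed effect entering two outcomes with the same coefficient, which does not happen in a triplet. Chen and Khan (2008) allow unknown loadings, but in a censored panel, using nonparametric median regression.

Several tools are borrowed. Fischer, Gaunt and Swan (2024) use Stein identities to estimate truncated distributions without fixed effects. Azmoodeh, Gasbarra and Gaunt (2022) connect such identities to differential equations for the characteristic function. The dimension count in Proposition 1 adapts the closure argument for holonomic functions (Stanley, 1980; Zeilberger, 1990). Diophantine approximation governs rates in boxcar deconvolution (Johnstone and Raimondo, 2004) and polynomial inequalities on exponential curves (Coman and Poletsky, 2010). My lower bound uses the two-point approach of Donoho and Liu (1991) and Low (1997).

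Section 2 presents the model, the estimator and the characterization. Section 3 treats logistic errors, and Section 4 concludes. All proofs are in Appendix A.

## 2. The Model

### 2.1 Team Production Model

As in Xu (2025), the data are $n$ triplets that share no project, so they are independent given the types. For types $\alpha=(\alpha_1,\alpha_2)$, the latent outcomes are

$$Y^*=a_\lambda(\alpha)+\sigma U,\qquad a_\lambda(\alpha)=\big(\alpha_1,\ \alpha_2,\ \lambda(\alpha_1+\alpha_2)\big).\tag{2.1}$$

The shocks $U_1,U_2,U_3$ are independent, with known density $f$ and characteristic function $\varphi$. Write $F(u)=f(u_1)f(u_2)f(u_3)$ and $\theta=(\lambda,\sigma)$. An observed triplet $Y$ has the law of $Y^*$ given that all three coordinates are non-negative. I write $\mathbb E_{\theta,\alpha}$ for expectations under this law, and $\mathbb E_{\theta,Q}$ for their average over a distribution $Q$ of types among observed triplets.

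**Assumption 1 (Bounded types).** *Types lie in a compact square $K=I\times I$. Their distribution belongs to $\mathcal Q=\{Q:\int|\alpha_1+\alpha_2|\,dQ\ge\varepsilon_0\}$, where $0<\varepsilon_0<\max_K|\alpha_1+\alpha_2|$.*

The lower bound is needed because $\lambda$ drops out when $\alpha_1+\alpha_2=0$. Sorting is otherwise unrestricted.

**Assumption 2 (Analytic shocks).** *For some $\eta_0>0$, $f$ extends holomorphically to $|\operatorname{Im}u|<\eta_0$, with $\sup_{|t|<\eta_0}\int|f(u+\mathrm it)|\,du<\infty$. The function $\varphi$ is real-analytic on $(0,\infty)$.*

I say that $f$ has *light tails* if the same bound holds with the weight $e^{\eta_0|u|}$. Finite normal mixtures and the logistic density have light tails. Student's $t$ satisfies Assumption 2 without them.

Throughout, fix one of two classes of *admissible* measurable functions on $[0,\infty)^k$:

- the *trimmed class*, whose members are bounded and constant outside a bounded set;
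- the *polynomial class*, which contains every function of at most polynomial growth and is available when $f$ has light tails.

The general results hold for either choice.

### 2.2 Errors of Finite Order

For a standard normal shock and $Y^*=a+U_1$, the recursion used by Xu (2025) begins with $\mathbb E[(Y^{*2}-1)-aY^*\mid Y^*\ge0]=0$. This identity is linear in $a$. It turns out that a polynomial of any degree serves equally well.

**Definition 1.** *The density $f$ has finite order if there are admissible $g_0,\dots,g_d$, with $g_d$ not almost everywhere zero, such that $Y^*=a+U_1$ satisfies*

$$\sum_{j=0}^d a^j\,\mathbb E\big[g_j(Y^*)\mid Y^*\ge0\big]=0\quad\text{for all }a\in\mathbb R.\tag{2.2}$$

*The least such $d$ is the order of $f$.*

The condition can be checked on the characteristic function. In the trimmed class, a *kernel* on $\mathbb R^k$ is a compactly supported Schwartz distribution. In the polynomial class, it is a tempered distribution supported in some $(-\infty,\bar y]^k$. Let $\check\kappa$ denote the reflection of a kernel $\kappa$, and let $\mathcal A_k$ be the ring of transforms $\hat\kappa(s)=\int e^{\mathrm is\cdot u}\kappa(du)$. These are entire in the trimmed class and holomorphic on $\{\operatorname{Im}s_\ell<0\text{ for all }\ell\}$ in the polynomial class. In both cases they include all polynomials.

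**Lemma 1.** *Under Assumption 2, $f$ has order at most $d$ if and only if $\sum_{j\le d}q_j\varphi^{(j)}=0$ for some $q_j\in\mathcal A_1$, not all zero. The order is never zero.*

The equation is understood in the sense of distributions on $\mathbb R$ in the trimmed class, and just below the real axis in the polynomial class. In particular, $f$ has finite order whenever it solves a linear differential equation with polynomial coefficients, as the $t$ and skew-normal densities do.

### 2.3 Moment Conditions and Estimation

Let $R_\lambda(y)=y_3-\lambda(y_1+y_2)$ be the naive residual. A *relation of degree $k$ at $\lambda$* is an identity $\sum_{j\le k}\kappa_j*(R_\lambda^jF)=0$ with kernels $\kappa_j$ and $\kappa_k\ne0$. Shifting $y$ by $a_\lambda(\alpha)$ leaves $R_\lambda$ unchanged and commutes with convolution. A relation therefore holds for all types at once.

**Proposition 1.** *Suppose Assumption 2 holds and $f$ has order $d$. There are an integer $1\le r\le d^3$ and real kernels $\kappa_0(\lambda),\dots,\kappa_r(\lambda)$, polynomial in $\lambda$ and never all zero, with the following properties.*

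*(a) The operator $\mathcal L_\lambda\Psi=\sum_{k\le r}\kappa_k(\lambda)*(R_\lambda^k\Psi)$ satisfies $\mathcal L_\lambda F=0$ for every $\lambda$.*

*(b) The set $\Lambda_f$ of values $\lambda>0$ at which some relation has degree below $r$ is finite.*

*(c) For $\bar y$ large enough and any $g\in C_c^\infty((\bar y,\infty)^3)$, the function*

$$m_g(\lambda,y)=\sum_{k=0}^r R_\lambda(y)^k\,\big(\check\kappa_k(\lambda)*g\big)(y)\tag{2.3}$$

*is admissible, and $\mathbb E_{\theta,\alpha}[m_g(\lambda,Y/\sigma)]=0$ for all $\theta$ and $\alpha$.*

The kernels are obtained from the equation in Lemma 1 by linear algebra. Normal errors give

$$m_g=R_\lambda g-(\partial_3-\lambda\partial_1-\lambda\partial_2)g,$$

and inserting $g=(y_1y_2y_3)^k$ in this formula reproduces the moments of Xu (2025). Cauchy errors, which have no mean, give

$$m_g=(R_\lambda^2+1)\big(R_\lambda^2+(1+2\lambda)^2\big)\big(R_\lambda^2+(1-2\lambda)^2\big)\,(\partial_1\partial_2\partial_3)^5g.$$

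To check this, note that the polynomial factor vanishes at the eight points $(\pm\mathrm i,\pm\mathrm i,\pm\mathrm i)$. It therefore equals $\sum_\ell(1+u_\ell^2)A_\ell(u)$ with $\deg A_\ell\le4$, and $\partial_\ell^5$ annihilates $(1+u_\ell^2)A_\ell F$. At $\lambda=1/2$ the last quadratic can be replaced by $R_\lambda$, which shows how the *exceptional values* in $\Lambda_f$ arise.

A valid moment need not be informative. The next lemma shows that a relation of minimal degree is. Let $F_\tau$ be the density of $\tau U$, and let $\dot F=\partial_\tau F_\tau|_{\tau=1}$.

**Lemma 2.** *In the setting of Proposition 1, let $\lambda\in(0,\infty)\setminus\Lambda_f$, and let $\mu$ be a compactly supported probability measure on $\mathbb R^3$.*

*(a) If $\mathcal L_\lambda(\mu*F_\tau)=0$ for some $\tau>0$, then $\tau=1$ and $\mu$ is carried by the plane $\{R_\lambda=0\}$.*

*(b) Suppose $\mu$ and a compactly supported signed measure $\dot\mu$ are carried by that plane. If $\mathcal L_\lambda(\dot\mu*\partial_3F+b\,\mu*\dot F)=0$ with $b\in\mathbb R$, then $b=0$ and $\dot\mu=0$.*

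The idea is that, by minimality, a false solution can be iterated. This produces more independent solutions than a differential equation of order $r$ can have.

Now fix any nonzero $g_*\in C_c^\infty((\bar y,\infty)^3)$. Let $m^N(\theta,y)$ stack $m_g(\lambda,y/\sigma)$ as $g$ runs over $g_*$ times the monomials of degree at most $N$. Let $\hat\theta$ minimize over $\Theta$ the Euclidean norm of the sample mean of $m^N(\theta,Y)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $f$ has finite order. Let $\Theta=\Lambda\times\Sigma\subset(0,\infty)^2$ be a compact rectangle with $\Lambda\cap\Lambda_f=\emptyset$. For every sufficiently large fixed $N$, there are $c,C>0$ such that:*

*(a) $|\mathbb E_{\theta_0,Q}[m^N(\theta,Y)]|\ge c|\theta-\theta_0|$ for all $\theta,\theta_0\in\Theta$ and $Q\in\mathcal Q$.*

*(b) $\mathbb E|\hat\theta-\theta_0|^2\le C/n$ for every $\theta_0\in\Theta$ and every array of types whose empirical distribution $Q_n$ lies in $\mathcal Q$.*

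*(c) If also $\theta_0$ is interior and $Q_n\to Q$ weakly, then*

$$\sqrt n(\hat\theta-\theta_0)\Longrightarrow \mathcal N\big(0,\ (G'G)^{-1}G'VG(G'G)^{-1}\big),$$

*where $G=\mathbb E_{\theta_0,Q}[\partial_\theta m^N]$ has rank two and $V=\mathbb E_{\theta_0,Q}[m^Nm^{N\prime}]$, both evaluated at $\theta_0$.*

The restriction to non-exceptional values is vacuous in the leading cases.

**Proposition 2.** *The density has finite order and $\Lambda_f=\emptyset$ in each of these cases:*

*(a) any finite mixture of normals, in the trimmed class;*

*(b) Student's $t$ with any real $\nu>2$ degrees of freedom, in the trimmed class;*

*(c) a normal variable minus an independent non-negative variable with any known law that has an exponential moment, in the polynomial class.*

**Remark 1 (Heterogeneous thresholds).** The support of $g$ can be moved arbitrarily far into the orthant. The moments (2.3) therefore stay valid when each link has its own unknown threshold, provided the thresholds have a known upper bound and do not depend on the shocks.

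### 2.4 Necessity

I now show that no other choice of statistics enlarges the set of workable densities. Call a family $m(\lambda,\cdot)$ *smooth* if it is infinitely differentiable in $\lambda$ and each derivative is admissible, uniformly in $\lambda$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\sigma=1$ is known. The following are equivalent.*

*(i) The density $f$ has finite order.*

*(ii) On some interval $\Lambda\subset(0,\infty)$ of positive length, the mean of a finite vector $t(Y)$ of admissible statistics determines $\lambda$. That is, $\mathbb E_{\lambda,Q}[t]=\mathbb E_{\lambda',Q'}[t]$ with $\lambda,\lambda'\in\Lambda$ and $Q,Q'\in\mathcal Q$ implies $\lambda=\lambda'$.*

*(iii) There is a smooth family $m(\lambda,\cdot)$ on some interval $[0,\bar\lambda)$, with $m(0,\cdot)$ not almost everywhere zero, such that $\mathbb E_{\lambda,\alpha}[m(\lambda,Y)]=0$ for all such $\lambda$ and all $\alpha\in K$.*

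Statement (ii) places no restriction on how $\lambda$ is computed from the means. Statement (iii) covers moment functions that depend on $\lambda$ in a non-separable way. The polynomial identity appears because each derivative of the likelihood in $\lambda$ brings down one factor of $\alpha_1+\alpha_2$.

## 3. Logistic Errors

Theorem 2 leaves open whether a method that uses infinitely many moments could restore the parametric rate. This section settles the matter for $f(u)=e^{-u}/(1+e^{-u})^2$.

Let $\sigma=1$ be known and let $I\subset(0,\infty)$. Types are drawn independently from an arbitrary distribution $Q$ on $K$, and $\lambda$ ranges over a compact interval $\Lambda\subset(0,\infty)$. Fix $\gamma\in(0,1/2)$. A confidence set is *valid* if it covers $\lambda$ with probability at least $1-\gamma$ under every $(\lambda,Q)$. With $z_\ell=\exp\{a_\lambda(\alpha)_\ell\}$, the joint survival function of an observed triplet is

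$$S_{\lambda,Q}(y)=\int\prod_{\ell=1}^3\frac{1+z_\ell}{e^{y_\ell}+z_\ell}\,dQ(\alpha),\qquad y\ge0.\tag{3.1}$$

Let $S_n$ be its empirical counterpart, and define

$$\mathcal C_n=\big\{\lambda\in\Lambda:\ \|S_n-S_{\lambda,Q}\|_\infty\le c_\gamma n^{-1/2}\text{ for some }Q\big\}.$$

Kiefer (1961) shows that $\Pr(\sqrt n\|S_n-S\|_\infty>x)\le Ce^{-cx^2}$, where $S$ is the true survival function and the constants depend only on the dimension. So $\mathcal C_n$ is valid for a suitable $c_\gamma$.

A number $\lambda_0$ is of *type one* if $\inf_{k\ge1}k^{1+\eta}\operatorname{dist}(k\lambda_0,\mathbb Z)>0$ for every $\eta>0$. Almost every real number is of type one.

**Theorem 3.** *Let the data be generated by $(\lambda_0,Q_0)$, with $\lambda_0$ interior to $\Lambda$.*

*(a) If $\lambda_0$ is rational, then $\operatorname{diam}\mathcal C_n=O_P(n^{-1/2})$.*

*(b) If $\lambda_0$ is of type one, then for every $\eta>0$, with probability tending to one,*

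$$\operatorname{diam}\mathcal C_n\le n^{-1/2}\exp\{(\log n)^{1/3+\eta}\}.$$

*(c) If $\lambda_0$ is of type one and $Q_0$ has a density bounded away from zero on $K$, there is $c>0$ such that every valid confidence set has diameter at least*

$$n^{-1/2}\exp\big\{c(\log n/\log\log n)^{1/3}\big\}$$

*with probability at least $1-2\gamma-o(1)$.*

By part (c) and Theorem 1(b), the logistic density does not have finite order in either class. The loss is caused entirely by truncation, since the naive estimator is root-$n$ consistent on the latent network. By part (a), the no-premium value $\lambda_0=1/2$ still enjoys the parametric rate.

Arithmetic matters because the data reveal a weighted moment generating function of $\alpha_1+\alpha_2$ at the points $j+\lambda k$, for integers $j,k\ge0$. When $\lambda$ is rational, two such points coincide, and this gives an exact restriction. Otherwise they only come close, and close pairs involve high moments that are costly to estimate.

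## 4. Conclusion

What makes differencing possible in a truncated team network is a moment identity that is polynomial in the fixed effect. The normal is one of many densities that have one, and each such density yields a globally identified GMM estimator away from finitely many scaling factors. The logistic has none, and at almost every scaling factor no method fully recovers the parametric rate.

The results have limits. The error density is known up to scale in Section 2 and fully known in Section 3. The number of moments in Theorem 1 comes from a compactness argument and is not explicit, and I make no efficiency claim. Estimation at exceptional values, and optimal rates for other densities of infinite order, remain open.

## Appendix A: Proofs of Results

Positive constants $c,C$ may change from line to line. Admissible functions are extended by zero outside the orthant.

Assumption 2 and the mean value inequality give $\int\sup_{|w|\le\eta_0/2}|f(u+w)|\,du<\infty$, with an exponential weight under light tails. Hence, for admissible $t$, the map $a\mapsto\int t(y)F(y-a)\,dy$ is real-analytic and can be differentiated under the integral. Shifting the contour gives $|\varphi(s)|\le Ce^{-c|s|}$. Since the zeros of $f$ are isolated, the probability $Z_\theta(\alpha)$ of observing a triplet is positive.

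**Proof of Lemma 1:** Identity (2.2) says that $\sum_ja^j\int g_j(y)f(y-a)\,dy=0$. In the trimmed class, differentiate it $d+1$ times in $a$. The result has the same form. Its coefficients are combinations of the compactly supported distributions $g_j^{(i)}$, $i\ge1$, and the leading one is $g_d^{(d+1)}\ne0$. So in both classes we may take the $\check g_j$ to be kernels.

Substituting $a=y-u$ turns the identity into

$$\sum_{i\le d}\check h_i*(u^if)=0,\qquad h_i=(-1)^i\sum_{j\ge i}\binom ji y^{j-i}g_j.$$

Its Fourier transform is the required equation.

Conversely, multiply such an equation by the transform of a smooth bump supported far to the left. The $h_i$ then become smooth admissible functions supported in $(0,\infty)$. Solve the triangular system for the $g_j$ and take real or imaginary parts.

Finally, $q_0\varphi=0$ forces $q_0=0$ by analyticity. In particular,

$$g\text{ admissible and }\int g(y)f(y-a)\,dy=0\text{ for all }a\quad\Longrightarrow\quad g=0\text{ a.e.}\tag{A.1}$$

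This completes the proof. $\square$

**Proof of Proposition 1:** The ring $\mathcal A_3$ is an integral domain, closed under derivatives and dilations. Let $\mathcal K$ be its field of fractions. In the trimmed class, $\mathcal A_3$ acts by multiplication on distributions on $\mathbb R^3$. In the polynomial class, it acts on functions holomorphic on some tube $\{-\varepsilon<\operatorname{Im}s_\ell<0\}$.

Let $\mathcal V$ be the $\mathcal K$-vector space of fractions $\Psi/q$ of such objects, where $\Psi/q=0$ means that $q'\Psi=0$ for some nonzero $q'\in\mathcal A_3$. Derivatives and dilations extend to $\mathcal V$ by the usual rules. The element $\Phi(s)=\prod_\ell\varphi(s_\ell)$ is nonzero in $\mathcal V$.

Put $v=(-\lambda,-\lambda,1)$ and $D=v\cdot\nabla$. The transform of $R_\lambda^kF$ is $(-\mathrm iD)^k\Phi$. So a relation of degree at most $k$ exists at $\lambda$ exactly when $\Phi,\dots,D^k\Phi$ are linearly dependent in $\mathcal V$.

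By Lemma 1, the span of the $d^3$ elements $\partial^{\mathbf j}\Phi$, $\mathbf j\in\{0,\dots,d-1\}^3$, is closed under differentiation. Each $D^k\Phi$ is therefore a polynomial in $\lambda$ with coefficients in this span. Treat $\lambda$ as an indeterminate, and let $r$ be least such that $\Phi,\dots,D^r\Phi$ are dependent over $\mathcal K(\lambda)$. Then $1\le r\le d^3$.

Clearing denominators and multiplying by a nonzero element of $\mathcal A_3$ gives a relation that is polynomial in $\lambda$. Take a nonzero real or imaginary part and divide out any common factors $\lambda-\lambda_*$. This proves (a).

Some $r\times r$ minor of the coordinates of $\Phi,\dots,D^{r-1}\Phi$ is a nonzero polynomial in $\lambda$ over $\mathcal K$. It has finitely many roots, which proves (b).

For (c), choose $\bar y$ so that all the kernels are supported in $(-\infty,\bar y]^3$. Then $m_g$ is smooth and supported in the open orthant, and it is admissible together with its derivatives. Moreover $\int m_g\Psi=\int g\,\mathcal L_\lambda\Psi$. On the orthant, $Y/\sigma$ has density proportional to $F(y-a)$, where $a=a_\lambda(\alpha)/\sigma$. Since $R_\lambda(a)=0$, the operator $\mathcal L_\lambda$ commutes with translation by $a$, and the mean is zero. $\square$

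**Proof of Lemma 2:** Because $\lambda\notin\Lambda_f$, we have $\kappa_r(\lambda)\ne0$. Let $M=D^r+\cdots$ be the transform of $\mathcal L_\lambda$ divided by its leading coefficient. Minimality gives the following principle: *an operator in $D$ over $\mathcal K$ that has order at most $r$ and annihilates $\Phi$ is a $\mathcal K$-multiple of $M$.*

I also use the fact that the $D$-Wronskian of any $r+1$ solutions of $M\Psi=0$ vanishes. The solutions below are analytic near the ray $\{tv:t>0\}$, on which $D=d/dt$. Their Wronskian vanishes there too: by continuity in the trimmed class, and by analytic continuation from the tube in the polynomial class. Their restrictions to the ray are thus linearly dependent over $\mathbb C$.

Write $\chi(t)=\Phi(tv)$. This function is nonzero, analytic on $(0,\infty)$ and exponentially decaying.

(a) Define $T\Psi(s)=\hat\mu(s)\Psi(\tau s)$, which is invertible on $\mathcal V$. The hypothesis is $MT\Phi=0$. So $T^{-1}MT$ annihilates $\Phi$, and it has order $r$ and leading coefficient $\tau^r$. Hence $MT=\tau^rTM$, and $MT^k\Phi=0$ for all $k$.

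On the ray, $T$ acts by $\psi(t)\mapsto\zeta(t)\psi(\tau t)$, where $\zeta(t)=\hat\mu(tv)$ is the characteristic function of $R_\lambda$ under $\mu$. The iterates of $\chi$ span a finite-dimensional invariant space. That space contains a nonzero, analytic, exponentially decaying eigenfunction:

$$\zeta(t)\psi(\tau t)=\rho\,\psi(t),\qquad t>0.$$

Analyticity gives $\rho\ne0$.

Suppose $\tau>1$. Since $|\zeta|\le1$, we get $|\psi(\tau^kt)|\ge|\rho|^k|\psi(t)|$. This contradicts exponential decay.

Suppose $\tau<1$. Then $\Pi(t)=\prod_{j\ge0}\zeta(\tau^jt)$ is the characteristic function of a bounded random variable, and

$$\Pi(t)\psi(\tau^kt)=\rho^k\psi(t)\Pi(\tau^kt).$$

Take a short compact interval $A\subset(0,\infty)$ on which $\psi\ne0$. For large $k$, the identity gives $|\Pi(t)|\le e^{-ct}$ on the disjoint intervals $\tau^{-k}A$. Therefore $\int\log|\Pi(t)|(1+t^2)^{-1}dt=-\infty$. But this integral is finite for every nonzero entire function of exponential type that is bounded on $\mathbb R$ (Koosis, 1988, Chapter III).

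So $\tau=1$ and $\zeta$ is constant. This means that $R_\lambda=0$ almost surely under $\mu$.

(b) Both $\hat\mu$ and $\hat{\dot\mu}$ are annihilated by $D$, so they commute with $M$. With $\mathcal E=s\cdot\nabla$, the hypothesis reads

$$-\mathrm i\,\hat{\dot\mu}\,M(s_3\Phi)+b\,\hat\mu\,M(\mathcal E\Phi)=0.$$

If $b=0$ and $\dot\mu\ne0$, then $Ms_3-s_3M=rD^{r-1}+\cdots$ annihilates $\Phi$. This contradicts minimality.

If $b\ne0$, put $T=\mathcal E-\mathrm is_3\hat{\dot\mu}/(b\hat\mu)$, so that $MT\Phi=0$. Since $D\mathcal E-\mathcal ED=D$, the commutator $MT-TM$ is an operator in $D$ of order $r$ with leading coefficient $r$. It annihilates $\Phi$, so $MT=(T+r)M$. Again $MT^k\Phi=0$ for all $k$.

On the ray, $\hat\mu=1$ and $\hat{\dot\mu}$ is a real constant. So $T$ acts as $t\,d/dt+\mathrm i\omega t$ for a real constant $\omega$. Linear dependence of the iterates of $\chi$ says that $e^{\mathrm i\omega t}\chi(t)$ solves a constant-coefficient equation in $x=\log t$. A nonzero solution of such an equation cannot decay faster than every exponential in $x$. This contradicts the decay of $\chi$. $\square$

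**Proof of Theorem 1:** Write $\bar m_g(\theta;\theta_0,Q)=\mathbb E_{\theta_0,Q}[m_g(\lambda,Y/\sigma)]$. It is smooth in $(\theta,\theta_0)$, and its derivatives are jointly continuous when $Q$ carries the weak topology. The set $\mathcal Q$ is weakly compact. Let $\mu$ be the image of $dQ/Z_{\theta_0}$ under $a_{\lambda_0}/\sigma$. Then

$$\bar m_g(\theta;\theta_0,Q)=\int g\;\mathcal L_\lambda(\mu*F_{\sigma_0/\sigma}).\tag{A.2}$$

The function multiplying $g$ is real-analytic. If it is orthogonal to $g_*$ times every monomial, it vanishes on an open set and hence everywhere. Lemma 2(a), applied after normalizing $\mu$, then gives $\sigma=\sigma_0$ and $(\lambda_0-\lambda)(\alpha_1+\alpha_2)=0$ almost surely under $Q$. So whenever $\theta\ne\theta_0$, some moment in the list has nonzero mean.

Next consider the Jacobian at $\theta=\theta_0$. Since $\bar m_g(\theta;\theta,Q)=0$, the derivative in $\theta$ is minus the derivative in $\theta_0$. In the direction $(\dot\lambda,\dot\sigma)$, the latter equals

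$$\int g\;\mathcal L_\lambda\big(\dot\mu*\partial_3F+(\dot\sigma/\sigma)\,\mu*\dot F\big),$$

where $\dot\mu$ is the image of $-\dot\lambda(\alpha_1+\alpha_2)\,dQ/(\sigma Z_{\theta_0})$. The derivative of $Z_{\theta_0}$ contributes nothing, because the moment has mean zero for each $\alpha$. If this expression vanishes for every $g$ in the list, the same analyticity argument and Lemma 2(b) give $\dot\sigma=0$ and $\dot\mu=0$. Then $\dot\lambda=0$ by Assumption 1.

The product of $\Theta$, $\mathcal Q$ and the unit circle of directions is compact. So finitely many $g$ give a Jacobian whose smallest singular value is uniformly positive. Taylor's theorem then yields (a) for $|\theta-\theta_0|\le\delta$, for some $\delta>0$. The set of $(\theta,\theta_0,Q)$ with $|\theta-\theta_0|\ge\delta$ is also compact, so finitely many further $g$ bound the mean away from zero there. This proves (a).

Let $\Delta_n$ be the largest deviation over $\Theta$ of the sample moment from its expectation, which is $\mathbb E_{\theta_0,Q_n}[m^N]$. The moment and its first two $\theta$-derivatives have uniformly bounded variances. The Sobolev embedding $H^2(\Theta)\subset C(\Theta)$ therefore gives $\mathbb E\Delta_n^2\le C/n$. By (a) and the definition of $\hat\theta$, we have $c|\hat\theta-\theta_0|\le2\Delta_n$. This proves (b).

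For (c), the summands $m^N(\theta_0,Y)$ are independent and centered, with bounded third moments and average variance tending to $V$. The sample Jacobian converges uniformly to its limiting mean, by the same embedding. Lyapunov's theorem and a Taylor expansion of the first-order condition give the result. $\square$

**Proof of Proposition 2:** If $d=1$, then $r=1$ and $\Lambda_f$ is empty. This covers (c). Indeed, after scaling, $\varphi=e^{-s^2/2}q$ with $q\in\mathcal A_1$, so $q\varphi'=(q'-sq)\varphi$.

For (a) and (b), I first give a criterion. The elements $\partial^{\mathbf j}\Phi$, $\mathbf j\in\{0,\dots,d-1\}^3$, are independent in $\mathcal V$. Otherwise, after mollifying, $\sum_{\mathbf j}\kappa_{\mathbf j}*(u^{\mathbf j}F)=0$ with $\kappa_{\mathbf j}\in C_c^\infty$ not all zero. Fixing two coordinates gives a one-variable relation of order below $d$, whose coefficients must vanish. Repeating this in the other two variables gives $\kappa_{\mathbf j}=0$ for all $\mathbf j$, a contradiction.

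The square matrix expressing $D^k\Phi$, $k<d^3$, in this basis is computed from the equation in Lemma 1 alone. The same matrix therefore applies to any product $\varphi_i(s_1)\varphi_j(s_2)\varphi_k(s_3)$ drawn from a local basis of solutions. If these $d^3$ products are linearly independent along one segment in the direction $v$, their Wronskian is not identically zero. The matrix is then invertible, and $\lambda\notin\Lambda_f$.

(a) Write $\varphi=\sum_{i\le J}h_i(s)e^{-w_is^2/2}$, with distinct variances $w_i$ and nonzero trigonometric sums $h_i$. Counting dimensions gives $d\le J$.

These Gaussians are independent over $\mathcal A_1$. In a nontrivial relation, the nonzero coefficient with the smallest $w_i$ would have Gaussian decay, so its kernel would be both entire and compactly supported. The equation in Lemma 1 must therefore annihilate each summand. So $d=J$, and the summands form a basis of solutions.

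Along $s+tv$, the product indexed by $(i,j,k)$ is a nonzero sum of terms $e^{-At^2+Bt}$, with $\operatorname{Re}B=\lambda w_is_1+\lambda w_js_2-w_ks_3$. For generic real $s$, these real parts differ across $(i,j,k)$. The products are thus independent.

(b) Scale $f$ to be proportional to $(1+u^2)^{-(\nu+1)/2}$. Then $s\varphi''-(\nu-1)\varphi'-s\varphi=0$, so $d\le2$, and it suffices to treat $d=2$. The equation has solutions asymptotic to $1$ and $s^\nu$ as $s\downarrow0$.

Shrink a generic segment in the positive octant towards the origin. After normalization, the eight products converge to $\prod_{\ell\in S}(t-t_\ell)^\nu$, $S\subseteq\{1,2,3\}$, with distinct $t_\ell$. Continue these limits analytically to large $t$. By a Vandermonde argument, a nontrivial combination of those with $|S|=k$ has exact order $t^{k\nu-j}$ for some $j\in\{0,1,2\}$. Since $\nu>2$, different values of $k$ cannot cancel. The limits are independent, and hence so are the products on a sufficiently small segment. $\square$

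**Proof of Theorem 2:** *(i) implies (ii).* Apply Theorem 1 with $1\in\Sigma$. The vector $m^N((\lambda,1),y)$ is a polynomial in $\lambda$ with admissible coefficients. Let $t$ collect them. If $\mathbb E_{\lambda,Q}[t]=\mathbb E_{\lambda',Q'}[t]$, then $\mathbb E_{\lambda',Q'}[m^N((\lambda,1),Y)]=0$, and so $\lambda=\lambda'$.

*(ii) implies (iii).* Adjoin $t_0=1$ and discard redundant statistics, so that $t_0,\dots,t_N$ are linearly independent modulo null sets. Put

$$H_k(\lambda,\alpha)=\int t_k(y)F(y-a_\lambda(\alpha))\,dy,\qquad B_{kl}(\lambda)=\int_KH_kH_l\,d\alpha.$$

The Gram matrix $B(\lambda)$ is real-analytic on all of $\mathbb R$.

The sets $\{\mathbb E_{\lambda,Q}[(t_1,\dots,t_N)]:Q\in\mathcal Q\}$, $\lambda\in\Lambda$, are convex and pairwise disjoint. At most countably many have interior points, and each of the others lies in an affine hyperplane. For such $\lambda$, a nontrivial combination of the $H_k(\lambda,\cdot)$ vanishes on an open set, because $\mathcal Q$ contains the point masses on an open set. By analyticity it vanishes on $K$.

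Thus $\det B$ has uncountably many zeros, and it vanishes identically. Choose a nonzero null vector $c(\lambda)$ over the field of real meromorphic germs at $\lambda=0$. Multiply it by a power of $\lambda$ to make it analytic with $c(0)\ne0$. Then $m(\lambda,y)=\sum_kc_k(\lambda)t_k(y)$ satisfies (iii).

*(iii) implies (i).* By analyticity, $\int m(\lambda,y)F(y-a_\lambda(\alpha))\,dy=0$ for all $\alpha\in\mathbb R^2$. Define

$$\Gamma_{ij}(y_1,y_2)=\int_0^\infty\partial_\lambda^im(0,y)f^{(j)}(y_3)\,dy_3.$$

Some $\Gamma_{0d}$ is not almost everywhere zero. Otherwise, for almost every $(y_1,y_2)$, the analytic function $a\mapsto\int m(0,y)f(y_3-a)\,dy_3$ would vanish, and (A.1) would give $m(0,\cdot)=0$. Differentiating the moment condition $d$ times at $\lambda=0$ gives

$$\sum_{j=0}^d\binom dj(-1)^j(\alpha_1+\alpha_2)^j\iint\Gamma_{d-j,j}(y_1,y_2)f(y_1-\alpha_1)f(y_2-\alpha_2)\,dy_1dy_2=0.$$

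By (A.1) and continuity, there is a rational $\alpha_2$ for which $\int\Gamma_{0d}(\cdot,y_2)f(y_2-\alpha_2)\,dy_2$ is not almost everywhere zero. Fix it and expand in powers of $\alpha_1$. The result is (2.2), with admissible coefficients and a nonzero leading term. $\square$

**Proof of Theorem 3(a) and (b):** Suppose $\|S_{\lambda_1,Q_1}-S_{\lambda_0,Q_0}\|_\infty\le\varepsilon$. Put $\delta=\lambda_1-\lambda_0$ and $L=\log(1/\varepsilon)$. I show that $|\delta|\le C\varepsilon$ in case (a). In case (b), I show that $|\delta|\le\varepsilon\exp(L^{1/3+2\eta})$ for every $\eta\in(0,1/4)$ and all small $\varepsilon$. Both parts then follow from Kiefer's inequality.

*Step 1: Exponential moments.* Let $w(x)=e^{-(x-1)^{1/4}}\sin((x-1)^{1/4})$, which is Stieltjes' classical weight with vanishing moments. Cauchy's formula on the plane slit along $(-\infty,-1]$ gives

$$\int_1^\infty\frac{(-x)^jw(x)}{x+z}\,dx=\pi z^je^{-\sqrt2(1+z)^{1/4}},\qquad j=0,1,\dots$$

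Also $\int x^j|w|\le\exp\{C(j+1)\log(j+2)\}$.

Let $\beta=\alpha_1+\alpha_2$, which lies in some $[\beta_-,\beta_+]\subset(0,\infty)$. For $i=0,1$, let $\rho_i$ be the image under $\beta$ of the measure $\prod_\ell\pi(1+z_\ell)e^{-\sqrt2(1+z_\ell)^{1/4}}dQ_i$, with $z$ computed at $\lambda_i$. It is positive, with mass in $[c,C]$. Put $M_i(t)=\int e^{t\beta}d\rho_i$. Set $x_\ell=e^{y_\ell}$ in (3.1) and integrate against $(x_1x_2)^j(-x_3)^k\prod_\ell w(x_\ell)$. This gives

$$|M_0(j+\lambda_0k)-M_1(j+\lambda_1k)|\le\varepsilon\exp\{C(j+k+1)\log(j+k+2)\}.\tag{A.3}$$

If $\lambda_0=j_0/k_0$, apply (A.3) at $(j_0,0)$ and $(0,k_0)$. Then $|M_1(j_0)-M_1(k_0\lambda_1)|\le C\varepsilon$. Since $M_1'\ge c$ on $[0,\infty)$, part (a) follows.

*Step 2: Two families of points.* Write $t=j+\lambda_0k$. The left side of (A.3) is at most $C\varepsilon e^{bt}$, where $b=C\log L$. For $t\le L$ this follows from (A.3), and for $t>L$ from the trivial bound $Ce^{Ct}$.

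Let $h=M_0-M_1$. Let $M_*=M_1$ if $\delta>0$, and $M_*=M_0$ if $\delta<0$. Let $\varrho$ be the ratio of the larger to the smaller of $M_1(t)$ and $M_1(t+\delta k)$. Then $e^{|\delta|k\beta_-}\le\varrho\le e^{|\delta|k\beta_+}\le e^{Ct}$. After enlarging the constant in $b$,

$$\big|\,|h(t)|-(\varrho-1)M_*(t)\,\big|\le C\varepsilon e^{bt}.$$

Set $J=\lceil L^{1/3+\eta}\rceil$, $A=\lceil16\beta_+/\beta_-\rceil$ and $\Delta=e^{|\delta|J\beta_+}-1$. For all $j\ge0$,

$$\begin{aligned}|h(t)|&\le\Delta M_*(t)+C\varepsilon e^{bt}&&\text{if }0\le k<J,\\16\Delta M_*(t)&\le|h(t)|+C\varepsilon e^{bt}&&\text{if }AJ\le k<(A+1)J.\end{aligned}\tag{A.4}$$

For a number of type one, the first $J$ multiples have discrepancy $O(J^{-1+\eta})$ modulo one (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 3.2). So beyond $t_0=\lambda_0(A+1)J$, each family of points in (A.4) has gaps at most $CJ^{-1+\eta}$.

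*Step 3: A sampling inequality.* Put $\tilde h(\xi)=e^{-b\xi^2}h(\xi^2)$, and define $\tilde M_*$ in the same way. Both are mixtures, with bounded total variation, of the Gaussians $e^{-(b-\beta)\xi^2}$. Let $B=2\sqrt{bL}$. Truncating Fourier transforms shows that each is uniformly within $C\varepsilon$ of a bounded function with spectrum in $[-B,B]$.

Call $\xi$ a *node* of a family if $\xi^2$ belongs to that family. Beyond $\sqrt{t_0}$, consecutive nodes are at most $CJ^{-3/2+\eta}$ apart. This is below $1/(4B)$ for large $L$.

The nodes are sparse near the origin, so I use a window with a zero of high order there, as in the theory of incomplete polynomials (Lorentz, 1977). Let $p=\lceil6B\sqrt{t_0}\rceil$ and $W(\xi)=\sin^{2p}(B\xi/(2p))$. Suppose $\Psi$ is $W$ times a bounded function with spectrum in $[-B,B]$. Then $\Psi$ has spectrum in $[-2B,2B]$, and Bernstein's inequality gives $\|\Psi^{(i)}\|_\infty\le(2B)^i\|\Psi\|_\infty$. For $|\xi|\le p/(6B)$, Taylor's theorem gives

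$$|\Psi(\xi)|\le\frac{(2B|\xi|)^{2p}}{(2p)!}\|\Psi\|_\infty\le\tfrac12\|\Psi\|_\infty.$$

Every other $\xi$ is within $1/(4B)$ of a node, so $|\Psi(\xi)|\le\sup_{\text{nodes}}|\Psi|+\frac12\|\Psi\|_\infty$. Hence $\|\Psi\|_\infty\le2\sup_{\text{nodes}}|\Psi|$ for either family.

*Step 4: Conclusion.* Let $X=\|W\tilde M_*\|_\infty$. Apply Step 3 to $\tilde h$ with the first family, and to $\tilde M_*$ with the second. By (A.4),

$$\|W\tilde h\|_\infty\le2\Delta X+C\varepsilon,\qquad16\Delta X\le2\|W\tilde h\|_\infty+C\varepsilon(1+\Delta).$$

Therefore $\Delta(12X-C\varepsilon)\le C\varepsilon$. Evaluating at $\xi=\pi p/B$, where $W=1$, gives $X\ge ce^{-CbJ}$, which is much larger than $\varepsilon$. It follows that

$$|\delta|\le C\Delta\le C\varepsilon e^{CbJ}\le\varepsilon\exp(L^{1/3+2\eta})$$

for small $\varepsilon$. $\square$

**Proof of Theorem 3(c):** Let $p_\alpha$ be the density of $Y$ under $(\lambda_0,\alpha)$. Let $p_0=\int p_\alpha\,dQ_0$, and let $\dot p$ be the derivative of this mixture in $\lambda$. Uniformly over $\Lambda\times K$, the densities are comparable to $e^{-y_1-y_2-y_3}$, and their first two $\lambda$-derivatives are bounded by a multiple of it. Write $\|\cdot\|$ for the norm of $L^2(p_0)$.

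I use the two-constants theorem (Ransford, 1995, Section 4.3). It states that a holomorphic function bounded by one, and by $\varepsilon$ on part of the boundary, is bounded by $\varepsilon^\omega$ at any point from which that part has harmonic measure $\omega$. Applied one variable at a time, it gives *propagation of smallness*. If a holomorphic function on a product domain is bounded by $C$, and by $\varepsilon$ on a real box, then it is bounded by $C\varepsilon^c$ on any given compact subset.

*Step 1: Nearly valid moments are nearly uninformative.* I claim that, for large $L$,

$$\|m\|\le1\ \text{ and }\ \int_K\Big|\int mp_\alpha\Big|\,d\alpha\le e^{-L}\quad\Longrightarrow\quad\Big|\int m\dot p\Big|\le C\exp\{-c(L/\log L)^{1/3}\}.\tag{A.5}$$

Define

$$H(z)=\int m(y)\prod_\ell\frac{e^{y_\ell}(1+z_\ell)}{(e^{y_\ell}+z_\ell)^2}\,dy.$$

This function is holomorphic on $\{\operatorname{Re}z_\ell>-1/2\}$ and bounded on bounded subsets, uniformly in $m$. At $z_\ell=\exp\{a_{\lambda_0}(\alpha)_\ell\}$ it equals $\int mp_\alpha$. That quantity is uniformly Lipschitz in $\alpha$, so the hypothesis bounds it by $Ce^{-L/3}$ on $K$.

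Fix $\alpha_2\in I$ and put $u(x)=H(e^x,e^{\alpha_2},e^{\lambda_0(x+\alpha_2)})$. Choose $x_0$, independent of $\alpha_2$, so that the first and third arguments have modulus at most $1/20$ when $\operatorname{Re}x\le x_0+1$. Then $u$ is holomorphic and bounded on the union of that half-plane and a thin neighborhood of $(-\infty,\max I]$. By propagation, $|u|\le Ce^{-cL}$ on the segment $x_0+\mathrm i[-1,1]$.

Take $x\in[x_0-2,x_0-1]$ and $0\le k<J$, with the integer $J$ chosen below. In the half-plane to the left of $x_0$, the segment has harmonic measure at least $c/J^2$ from $x+2\pi\mathrm ik$. So $w\mapsto H(e^x,e^{\alpha_2},w)$ is bounded by $Ce^{-cL/J^2}$ at the $J$ points

$$w_k=e^{\lambda_0(x+\alpha_2)}e^{2\pi\mathrm i\lambda_0k}.$$

These points are at least $cJ^{-2}$ apart, because $\lambda_0$ is of type one. Lagrange interpolation, with Hermite's remainder formula on the circle $|w|=2/5$, gives

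$$|H(e^x,e^{\alpha_2},w)|\le(CJ^2)^Je^{-cL/J^2}+C(2/7)^J\qquad\text{for }|w|\le1/20.$$

Take $J=\lfloor c'(L/\log L)^{1/3}\rfloor$ with $c'$ small. Then $|H|\le Ce^{-J}$ on a fixed real box in all three variables. Propagation and Cauchy's estimate give $|\partial_3H|\le Ce^{-cJ}$ at all points corresponding to $\alpha\in K$. Since $\int m\dot p=\int(\alpha_1+\alpha_2)z_3\,\partial_3H\,dQ_0$, the claim follows.

*Step 2: A change in types mimics the score.* Let $B=n^{1/4}$. By Hilbert space duality, the distance from $\dot p/p_0$ to the convex set $\{p_0^{-1}\int_Kp_\alpha h(\alpha)\,d\alpha:\|h\|_\infty\le B\}$ equals

$$\sup_{\|m\|\le1}\Big\{\int m\dot p-B\int_K\Big|\int mp_\alpha\Big|\,d\alpha\Big\}.$$

The expression in braces is negative unless the integral over $K$ is at most $C/B$. In that case (A.5) applies with $L\asymp\log n$. So there is $h$ with $\|h\|_\infty\le B$ and

$$\Big\|p_0^{-1}\Big(\dot p-\int_Kp_\alpha h\,d\alpha\Big)\Big\|\le e_n:=\exp\{-c(\log n/\log\log n)^{1/3}\}.$$

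Since $\int\dot p=0$, it also follows that $|\int_Kh|\le e_n$.

*Step 3: Two indistinguishable models.* Put $\delta_n=(ne_n)^{-1/2}$ and

$$dQ_1=\Big(1+\delta_n\int_Kh\Big)dQ_0-\delta_nh\,d\alpha.$$

Because $\delta_nB\to0$, this is a probability measure for large $n$. Let $p_1$ be the density of $Y$ under $(\lambda_0+\delta_n,Q_1)$. A Taylor expansion in $\lambda$ gives

$$\|p_1/p_0-1\|\le C(\delta_ne_n+\delta_n^2B)=o(n^{-1/2}).$$

The chi-squared divergence is $o(1/n)$, so the total variation distance between the two samples tends to zero. Under $(\lambda_0,Q_0)$, any valid confidence set therefore contains both $\lambda_0$ and $\lambda_0+\delta_n$ with probability at least $1-2\gamma-o(1)$. On that event its diameter is at least $\delta_n$, which has the stated form. $\square$
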